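# Existence and Intrinsic Efficiency of Empirical Likelihood Off-Policy Evaluation over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical likelihood estimator (EMP) of Kallus and Uehara reweights $n$ logged trajectories so that a family of control variates averages to zero. For a fixed horizon $T$, this yields boundedness and intrinsic efficiency. We ask how large $n$ must be, as $T$ grows, for the weights to exist and for the efficiency to appear. In finite ergodic Markov decision processes, EMP begins to exist at $n=e^{CT+o(T)}$, where $C$ is the Chernoff information rate between the two policies. This holds for every Q-function model, and the exponent is strictly below the Kullback–Leibler rate that governs importance sampling. The reason is that no nonzero control variate is positive exponentially less often than the centered importance weight. Under sufficient discounting we also find the exact exponent of EMP's mean squared error. It has a second threshold, below which EMP is exponentially worse than stepwise importance sampling and above which it is intrinsically efficient. A truncated version is bounded, stable, and intrinsically efficient uniformly in the horizon.

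## 1 Introduction

In off-policy evaluation (OPE), trajectories logged under a behavior policy are used to estimate the value of an evaluation policy. Standard estimators include stepwise importance sampling (SIS) [14], its self-normalized version (SNSIS), and doubly robust (DR) estimators [6, 17]. Building on Tan [16], Kallus and Uehara [7] proposed EMP, which combines their advantages. It stays in the range of the returns, and its asymptotic variance is no larger than that of SIS, SNSIS, or DR, even when the Q-function model is wrong.

These guarantees fix the horizon $T$ and assume that a concave program has a solution. The program places constraints on every time step, and these constraints involve products of up to $T$ density ratios. How many trajectories are needed to satisfy them? Once they are satisfied, is the estimator any good?

Three lines of work bear on these questions. The first concerns importance sampling. Its variance can grow exponentially in $T$ [10, 11], and the sample size it needs is governed by the Kullback–Leibler (KL) divergence [3].

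The second concerns empirical likelihood, whose weights exist only under a convex hull condition [12]. Karampatziakis et al. [9] discuss the failure of this condition in bandit OPE. Asymptotic theory with a growing number of constraints [5] relies on moment conditions, whereas the moments here grow exponentially.

The third concerns random convex hulls. Hayakawa et al. [4] show that the number $N$ of samples needed to capture a point of $\mathbb R^d$ with probability $1/2$ satisfies $1/2\le N\cdot\text{depth}\le 3d+1$, where depth is the point's halfspace depth. They also bound $N$ using moments. In our problem the depth was unknown, and the moment bound has the wrong exponent.

We compute the exponent of the depth and then analyze EMP for $n=e^{RT+o(T)}$. Three rates $C<R_*<D$ emerge, where $C$ is the Chernoff information rate and $D$ is the KL rate. See Table 1. Our strategy is to (1) show that large values of a control variate can be produced within a short window of time and (2) attach that window to the most probable prefix that does not cancel it.

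**Table 1:** Properties of EMP when $n=e^{RT+o(T)}$. Here $\gamma$ is the discount factor and $\bar w$ is the largest one-step density ratio. The third row assumes noisy rewards.

| | $R<C$ | $C<R<R_*$ | $R_*<R<D$ | $R>D$ |
|---|:-:|:-:|:-:|:-:|
| Existence | no | ✓ | ✓ | ✓ |
| Consistency ($\gamma<1$) | – | ✓ | ✓ | ✓ |
| Intrinsic efficiency ($\gamma\bar w\le1$) | – | no | ✓ | ✓ |
| Largest weight is $n^{-1+o(1)}$ | – | no | no | ✓ |

## 2 Markov Decision Processes and Empirical Likelihood

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal X,\mathcal A$, transition kernel $p(x'|x,a)$, a fixed initial distribution, and discount factor $\gamma\in(0,1]$. Given the states and actions, the rewards $r_t\in[0,1]$ are independent, with laws determined by $(x_t,a_t)$. The behavior policy $\pi_b$ and evaluation policy $\pi_e$ are stationary and known. We assume the following throughout.

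**Assumption 2.1.** (a1) Both policies are strictly positive, and $\pi_e\ne\pi_b$. (a2) The state chain under $\pi_b$ is irreducible and aperiodic.

We observe $n$ independent $T$-step trajectories from $\pi_b$. We write $\mathrm P,\mathrm E$ for probability and expectation under $\pi_b$, $\mathrm P_e$ for probability under $\pi_e$, $\mathrm E_n$ for the sample average, and $\mathcal D_{x,a}$ for the observed states and actions. Let $w=\pi_e/\pi_b$, $\bar w=\max w>1$, and

$$W_t=\prod_{s<t}w(x_s,a_s),\qquad Y_T=\sum_{t<T}\gamma^tW_{t+1}r_t .$$

The target is the policy value $\beta_T=\mathrm E[Y_T]$. The letters $c,K$ denote positive constants that depend only on the MDP and the policies and may change between occurrences.

### 2.1 Estimators and Properties

Let $\mathcal G_T$ be the linear space of control variates

$$g=\sum_{t<T}W_t\,\phi_t(x_t,a_t),\qquad \phi_t(x,a)=w(x,a)m_t(x,a)-\sum_{a'}\pi_e(a'|x)m_t(x,a'),\tag{1}$$

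where the functions $m_t$ are arbitrary. We identify variates that agree almost surely. Each has mean zero, because $\sum_a\pi_b(a|x)\phi_t(x,a)=0$.

A choice of *features* is a sequence of linear spaces $\mathcal M_t$ of functions on $\mathcal X\times\mathcal A$, each containing the constants. It determines the subspace $\mathcal S\subset\mathcal G_T$ in which $m_t\in\mathcal M_t$. In [7], $\mathcal M_t=\operatorname{span}\{1,\hat q\}$ for a fitted Q-function $\hat q$. The constants ensure that $W_t-1\in\mathcal S$ for all $t\le T$.

**Definition 2.1 (Existence).** EMP *exists* if the supremum

$$\hat\ell=\sup_{g\in\mathcal S}\mathrm E_n[\log(1+g)]\tag{2}$$

is attained at some $\hat g$, where $\log z=-\infty$ for $z\le0$. In that case,

$$\kappa_i=\frac1{n(1+\hat g^{(i)})},\qquad \hat\beta_{\rm emp}=\sum_{i=1}^n\kappa_iY_T^{(i)} .$$

Otherwise we give $\hat\beta_{\rm emp}$ any value in $[0,\sum_{t<T}\gamma^t]$.

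The first-order condition is $\sum_i\kappa_ig^{(i)}=0$ for all $g\in\mathcal S$. Taking $g=\hat g$ and then $g=W_t-1$ gives

$$\sum_i\kappa_iW_t^{(i)}=1\qquad(0\le t\le T).\tag{3}$$

In particular, the normalizing constant used in [7] equals one. We call any probability vector $\kappa$ with $\sum_i\kappa_iW_T^{(i)}=1$ *calibrated*.

Following [7], an estimator is *1-bounded* if it lies in $[0,\sum_{t<T}\gamma^t]$. It is *stable* if its variance given $\mathcal D_{x,a}$ is at most $\max_i\operatorname{var}(\sum_t\gamma^tr_t^{(i)}\mid\mathcal D_{x,a})$.

For nonrandom features, let $\xi_T$ be the residual of $Y_T-\beta_T$ after $L^2$ projection on $\mathcal S$, and let

$$V_T=\mathrm E[\xi_T^2]=\min_{g\in\mathcal S}\operatorname{var}(Y_T-g).$$

This is at most the asymptotic variance of SIS, of SNSIS, and of DR with Q-functions in $\mathcal M_t$. By *intrinsic efficiency* we mean attaining variance $V_T/n$ to first order.

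### 2.2 Information Rates

Let $\Lambda(\alpha)$ be the logarithm of the Perron eigenvalue of the matrix

$$M_\alpha(x,x')=\sum_a\pi_b(a|x)^{1-\alpha}\pi_e(a|x)^\alpha\, p(x'|x,a).$$

This function is smooth. It is the exponential growth rate of $\mathrm E[W_t^\alpha]$ and hence convex. We have $\Lambda(0)=\Lambda(1)=0$. Also $\Lambda<0$ on $(0,1)$, where $M_\alpha$ is irreducible and substochastic with a deficient row. Define

$$C=\max_{\alpha\in[0,1]}\{-\Lambda(\alpha)\},\qquad R_*=\max_{\alpha\in[0,1]}\frac{-\Lambda(\alpha)}{1-\alpha/2},\qquad D=\Lambda'(1).$$

Here $C$ is the Chernoff information rate, the best error exponent for telling the policies apart from one trajectory. The constant $D$ is the KL rate of $\mathrm P_e$ relative to $\mathrm P$. Since $-\Lambda(\alpha)\le(1-\alpha)D$, we have $0<C<R_*<D\le\Lambda(2)$.

For $z\ge0$, let $J(z)=\max_{\alpha\in[0,1]}\{\alpha z-\Lambda(\alpha)\}$. This function is strictly increasing and 1-Lipschitz, with $J(0)=C$. Its inverse is

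$$y(R)=\min_{\alpha\in(0,1]}\frac{R+\Lambda(\alpha)}{\alpha},\qquad R\ge C.$$

We have $y(R)\le R$, with equality exactly when $R\ge D$. Moreover, $2y(R)-R$ has the same sign as $R-R_*$. The quantity $y(R)$ is familiar as the growth exponent of sums of random exponentials such as $\sum_iW_T^{(i)}$ [1].

## 3 Existence of EMP

### 3.1 The Chernoff Threshold

No calibrated vector exists if every $W_T^{(i)}$ is below one. This obstruction involves only one constraint, while EMP may impose on the order of $T|\mathcal X||\mathcal A|$ constraints. Nevertheless, it determines the threshold.

**Theorem 3.1.** *For all large $T$:*

*(i) The probability that a calibrated vector exists, and hence the probability that EMP exists, is at most $Kne^{-CT}$.*

*(ii) If $n\ge\exp(CT+KT^{4/5})$, then with probability at least $1-e^{-cT^3}$, EMP exists for every choice of features simultaneously.*

The features may therefore depend on the data. The theorem rests on the following evaluation of the halfspace depth.

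**Theorem 3.2.** *For all large $T$,*

$$e^{-CT-KT^{4/5}}\le\inf_{g\in\mathcal G_T\setminus\{0\}}\mathrm P(g>0)\le\mathrm P(W_T\ge1)\le Ke^{-CT}.$$

**Remark 3.1 (Comparison to moment bounds).** The moment bound in [4, Theorem 19] is $N\le17d\{1+\frac94\sup_g(\mathrm E|g|^3)^2/(\mathrm Eg^2)^3\}$. Taking $g=W_T-1$ shows that its exponent is at least $2\Lambda(3)-3\Lambda(2)\ge\Lambda(2)>C$. Section 5 illustrates the gap.

### 3.2 A Tail Inequality for Control Variates

To analyze the estimator we need a version of Theorem 3.2 at every scale. Let $H(z)=z^2$ for $|z|\le1$ and $H(z)=2|z|-1$ otherwise. Put $\Delta=T^{4/5}$ and $B=e^{3\Delta}$.

**Lemma 3.1.** *For all large $T$ and all $g\in\mathcal G_T$, if $\mu=\mathrm E[(g-B)_+]$ exceeds $\mathrm E[H(g)]/T$, then*

$$\mathrm P(g>1)\ge\exp\left\{-TJ\left(\frac{\log_+(1/\mu)}T\right)-K\Delta\right\}.$$

Thus a control variate cannot hide a substantial part $\mu$ of its mean on an event much rarer than the Chernoff bound for $\{W_T\ge1/\mu\}$. The coefficients in (1) are arbitrary, so the proof must allow for cancellation between time steps.

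## 4 Accuracy of EMP

In Sections 4.1 and 4.2, we take any sequence of pairs $(n,T)$ with

$$T\to\infty,\qquad T^{-1}\log n\to R\in(C,\infty).\tag{4}$$

### 4.1 EMP: Weights and Consistency

The next two results allow data-dependent features.

**Theorem 4.1.** *With probability tending to one,*

$$\max_i\kappa_i=e^{-Ty(R)+o(T)},\qquad 1+n\hat\ell=e^{T\{R-y(R)\}+o(T)},$$

*and every calibrated vector has an entry of size at least $e^{-Ty(R)-o(T)}$.*

EMP thus makes its largest weight as small as calibration permits, up to a subexponential factor. For $R<D$, the likelihood ratio statistic $2n\hat\ell$ is exponentially large even though every moment restriction is true. Its usual chi-squared approximation [13] therefore fails in this range.

**Theorem 4.2.** *If $\gamma<1$, or if $\gamma=1$ and $R>D$, then $\hat\beta_{\rm emp}-\beta_T\to0$ in probability.*

### 4.2 EMP: Intrinsic Efficiency

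A trajectory that receives a large weight to satisfy a late constraint also carries that weight on its first reward. The resulting noise dominates once the weight exceeds $n^{-1/2}$. Under sufficient discounting, this is the only obstacle to efficiency.

**Theorem 4.3.** *Suppose that $\operatorname{var}(r_t\mid x_t,a_t)\ge\sigma^2>0$.*

*(i) Let $\kappa$ be computed from $\mathcal D_{x,a}$ and be calibrated with probability tending to one. For every $\gamma$,*

$$\mathrm{MSE}\Big[\sum_i\kappa_iY_T^{(i)}\Big]\ge e^{-2Ty(R)-o(T)}.$$

*(ii) If the features are nonrandom and $\gamma\bar w\le1$, then $\sigma^2\le V_T\le\operatorname{var}(Y_T)\le K$ and*

$$\mathrm{MSE}[\hat\beta_{\rm emp}]=\begin{cases}e^{-2Ty(R)+o(T)},&C<R\le R_*,\\[2pt](1+o(1))\,V_T/n,&R>R_*.\end{cases}$$

With noisy rewards, SIS has MSE $O(1/n)$ uniformly in $T$ exactly when

$$\gamma^2e^{\Lambda(2)}<1.\tag{5}$$

This follows from Lemma A.1(i), and the condition holds whenever $\gamma\bar w\le1$. Under (5) and $C<R<R_*$, part (i) shows that EMP with nonrandom features is worse than SIS by at least the exponentially large factor $e^{T\{R-2y(R)\}-o(T)}$. Replacing empirical likelihood with another calibration objective does not help.

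Part (ii) shows that efficiency returns at $R_*$. At that point the largest weight is still about $n^{-1/2}$ and the likelihood ratio statistic is about $n^{1/2}$.

### 4.3 Truncated EMP: Boundedness, Stability, and Uniform Efficiency

The loss can be avoided by letting $n$ determine how many steps are calibrated. Horizons that grow slowly with $n$ are also used for DR-type estimators in [8].

Let $\gamma<1$, and let $k$ be the smallest positive integer with $\gamma^k\le1/(\sqrt n\log n)$. Compute $\kappa$ from (2) using only the steps $t<\min(T,k)$, and set

$$p_{it}=\kappa_iW^{(i)}_{\min(t+1,k)},\qquad \hat\beta_{\rm temp}=\sum_{t<T}\gamma^t\sum_ip_{it}r_t^{(i)}.$$

If $\kappa$ does not exist, or if $\sum_i\max_tp_{it}^2>1$, use $p_{it}=W_T^{(i)}/\sum_jW_T^{(j)}$ instead.

**Theorem 4.4.** *With nonrandom features, $\hat\beta_{\rm temp}$ is 1-bounded and stable for all $n\ge2$ and all $T$. Under (5), along every sequence of horizons $T=T_n$,*

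$$\hat\beta_{\rm temp}-\beta_T=\mathrm E_n[\xi_T]+o_p(n^{-1/2}).$$

## 5 Examples

Take four actions and $\pi_e=0.9\pi_d+0.1\pi_u$, where $\pi_d$ is deterministic and $\pi_u$ is uniform. Mixtures of this form are used in the experiments of [7]. If $\pi_b$ is another such mixture, $M_\alpha$ has constant row sums. Then $e^{\Lambda(\alpha)}=\sum_a\pi_b(a|x)^{1-\alpha}\pi_e(a|x)^\alpha$ in every MDP satisfying (a2). Table 2 evaluates the rates from this formula.

**Table 2:** Rates per time step.

| Behavior policy | $C$ | $R_*$ | $D$ | $\Lambda(2)$ |
|---|:-:|:-:|:-:|:-:|
| $0.8\pi_d+0.2\pi_u$ | 0.0073 | 0.0098 | 0.0262 | 0.0432 |
| $0.4\pi_d+0.6\pi_u$ | 0.110 | 0.146 | 0.347 | 0.450 |
| $\pi_u$ | 0.333 | 0.444 | 1.038 | 1.233 |

For nearby policies, $\Lambda$ is approximately $D\alpha(\alpha-1)$. This quadratic gives $C=D/4$ and $R_*=(6-4\sqrt2)D\approx0.34D$, while the moment bound of Remark 3.1 has exponent at least $6D$. EMP then exists at about the fourth root of the importance sampling sample size $e^{DT}$.

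## 6 Conclusion and Discussion

We showed that the Chernoff information determines when EMP exists, whatever Q-function model is used. Intrinsic efficiency requires a second, strictly larger exponent, and both lie below the KL rate.

Our lower bounds concern calibrated weights on the observed trajectories. They do not cover methods that put mass outside the sample [9] or use marginal density ratios [8, 10]. We proved the matching MSE upper bound only for $\gamma\bar w\le1$. The exact error under weaker discounting remains open, as do the thresholds for MDPs with absorbing states.

## Appendix A: Proofs

Throughout, $T$ is large and $b=T^{2/3}$, so that $\sqrt T\ll b\ll\Delta$. A state $x$ is *reachable at $t$* if $\mathrm P(x_t=x)>0$. In (1), we set $\phi_t(x,\cdot)=0$ at unreachable states and write

$$c_t=\max_{x,a}|\phi_t(x,a)|,\qquad d_t=W_t\phi_t(x_t,a_t).$$

The $d_t$ are martingale differences. *With overwhelming probability* means with probability at least $1-e^{-cT^3}$.

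### A.1 Preliminaries

The first lemma collects standard consequences of exponential tilting.

**Lemma A.1.** *Uniformly over $\alpha\in[0,3]$, $t\le T$, and states $x$ reachable at $t$:*

*(i) $ce^{t\Lambda(\alpha)}\le\mathrm E[W_t^\alpha;x_t=x]\le\mathrm E[W_t^\alpha]\le Ke^{t\Lambda(\alpha)}$.*

*(ii) The event $\{x_t=x,\ \max_{u\le t}|\log W_u-u\Lambda'(\alpha)|\le K\sqrt T\}$ has probability at least $\exp[-t\{\alpha\Lambda'(\alpha)-\Lambda(\alpha)\}-K\sqrt T]$.*

*(iii) $\mathrm P_e(\max_{u\le T}|\log W_u-uD|>b)\le2e^{-cT^{1/3}}$.*

*Proof.* Let $v_\alpha$ be the positive right Perron vector of $M_\alpha$. The ratios of its entries are bounded uniformly in $\alpha\in[0,3]$. Let $\tilde{\mathrm P}_\alpha$ have the original initial distribution and move from $x$ to $(a,x')$ with probability

$$\pi_b(a|x)w(x,a)^\alpha p(x'|x,a)\,e^{-\Lambda(\alpha)}v_\alpha(x')/v_\alpha(x).$$

Its density relative to $\mathrm P$ on paths up to $x_t$ is $W_t^\alpha e^{-t\Lambda(\alpha)}v_\alpha(x_t)/v_\alpha(x_0)$.

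These chains share one irreducible aperiodic transition graph, and their nonzero transition probabilities are uniformly bounded below. Hence they mix geometrically at a uniform rate, and $\tilde{\mathrm P}_\alpha(x_t=x)\ge c$ for reachable $x$. This proves (i).

Differentiating the eigenvalue equation shows that the stationary mean of $\log w$ under $\tilde{\mathrm P}_\alpha$ is $\Lambda'(\alpha)$. The associated Poisson equation has a uniformly bounded solution. So $\log W_u-u\Lambda'(\alpha)$ is a martingale with bounded increments plus a bounded term. The maximal Azuma inequality gives

$$\tilde{\mathrm P}_\alpha\Big(\max_{u\le T}|\log W_u-u\Lambda'(\alpha)|>z\Big)\le2e^{-cz^2/T}\qquad(z\ge K).$$

Since $\tilde{\mathrm P}_1=\mathrm P_e$, this proves (iii). For large $K$, the event in (ii) has $\tilde{\mathrm P}_\alpha$-probability bounded below by a constant. Changing measure back to $\mathrm P$ proves (ii). ∎

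Call $g$ *feasible* if $1+g^{(i)}>0$ for all $i$, and let

$$\mathcal G^\circ=\{g\in\mathcal G_T:\mathrm P(g\le-1)\le T^3/n\}.$$

**Lemma A.2.** *If $\log n=O(T)$, then with overwhelming probability every feasible $g\in\mathcal G_T$ belongs to $\mathcal G^\circ$.*

*Proof.* We use the following theorem [2]. For a class of sets of VC dimension $d$ and $n\ge8/\eta$, the probability that some set of measure greater than $\eta$ contains no sample point is at most $2(2n+1)^d2^{-\eta n/2}$. The sets $\{g\le-1\}$ are halfspaces in dimension at most $T|\mathcal X||\mathcal A|$, so $d=O(T)$. Take $\eta=T^3/n$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** The function $H$ is convex and even, and $H(2z)\le4H(z)$. Since $d_t$ is a difference of two conditional expectations of $g$, Jensen's inequality gives

$$\mathrm E[H(d_t)]\le4\mathrm E[H(g)].\tag{6}$$

Call a step $t$ *large* if $c_t\ge e^{\Delta-tD}$ and *small* otherwise. Let $\rho$ be the maximum of $c_t$ over large steps, with $\rho=0$ if there are none. Then

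$$c_t\le\max(\rho,e^{\Delta-tD})\quad\text{for all }t.\tag{7}$$

*Step 1: small steps have negligible tails.* Let $t$ be small with $c_t>0$, and choose $(x,a)$ with $|\phi_t(x,a)|=c_t$. Put $f(\alpha)=\alpha\log c_t+t\Lambda(\alpha)$. Let $\alpha_0$ minimize $f$ on $[1,2]$, and put $z=f'(\alpha_0)$.

If $z>0$ then $\alpha_0=1$, and if $z<0$ then $\alpha_0=2$. Therefore $\min(z,2z)=\alpha_0z$. Also $z\le\Delta$, since $f'(1)<\Delta$ for a small step.

By Lemma A.1(ii), followed by the action $a$, we have $\log|d_t|=z+O(\sqrt T)$ with probability at least $\exp\{f(\alpha_0)-\alpha_0z-O(\sqrt T)\}$. Since $H(u)\ge\min(|u|,u^2)$, (6) yields

$$\mathrm E[H(g)]\ge e^{f(\alpha_0)-O(\sqrt T)}.$$

Set $\delta=T^{-1/4}$. Taylor's theorem gives $f(\alpha_0+\delta)\le f(\alpha_0)+\delta\Delta+O(\sqrt T)$. Using Lemma A.1(i) and $\delta\Delta=T^{11/20}$, we obtain

$$\mathrm E[c_tW_t;\,c_tW_t>B/T]\le K(B/T)^{-\delta}e^{f(\alpha_0+\delta)}\le e^{f(\alpha_0)-2\delta\Delta+O(\sqrt T)}\le T^{-4}\mathrm E[H(g)].\tag{8}$$

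*Step 2: large steps contribute to $H$.* For a large step $t$, choose $(x,a)$ in the same way. By Lemma A.1(i) with $\alpha=1$ and Lemma A.1(iii),

$$\mathrm E[H(d_t)]\ge\pi_b(a|x)\,c_t\,\mathrm P_e(x_t=x,\ c_tW_t\ge1)\ge c\,c_t .$$

Together with (6) and the hypothesis, this gives $\mu\ge c\rho/T$.

*Step 3: locating a peak.* Let $A_s=\{g>T^{-3}\rho W_s,\ \rho W_s>B/T\}$. If $g>B$, the index $s$ that maximizes $c_sW_s$ satisfies $B<g\le Tc_sW_s$. Hence

$$(g-B)_+\le\sum_{s\text{ small}}Tc_sW_s1\{c_sW_s>B/T\}+\sum_{s\text{ large}}\big(T^{-3}\rho W_s+T\rho W_s1_{A_s}\big).$$

Take expectations. By (8), the first sum contributes at most $T^{-2}\mathrm E[H(g)]\le\mu/T$. The terms $T^{-3}\rho W_s$ contribute at most $T^{-2}\rho\le K\mu/T$. Therefore

$$\mu/2\le T\rho\sum_{s\text{ large}}\mathrm E[W_s;A_s].$$

It follows that

$$\rho\ge\mu/(2T^2)>0,\tag{9}$$

and, by Step 2, that $\mathrm E[W_s;A_s]\ge cT^{-3}$ for some $s$.

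Weighting by $W_s$ amounts to following $\pi_e$ until time $s$, the usual change of measure for level crossings [15]. By Lemma A.1(iii), the event

$$A=A_s\cap\Big\{\max_{u\le s}|\log W_u-uD|\le b\Big\}$$

satisfies $\mathrm E[W_s;A]\ge T^{-4}$. Since $A$ is nonempty,

$$sD>\log(1/\rho)+3\Delta-b-\log T.\tag{10}$$

*Step 4: removing the prefix.* Let $L=\lceil2\Delta/D\rceil$. If $s\le L$, then $\mathrm P(A)\ge\bar w^{-L}T^{-4}\ge e^{-K\Delta}$, and $g>T^{-4}B>1$ on $A$. This proves the lemma in that case.

Otherwise, let $j=s-L\ge1$ and write

$$g=\sum_{t<j}d_t+W_jU,\qquad U=\sum_{t\ge j}\frac{W_t}{W_j}\phi_t(x_t,a_t).$$

The variable $U$ depends only on the path from $x_j$ onward. On $A$, using (7), we have

$$\Big|\sum_{t<j}d_t\Big|\le T\max(\rho e^{jD+b},e^{\Delta+b}),\qquad \rho W_s\ge\max(\rho e^{jD+2\Delta-b},B/T).$$

The prefix sum is therefore at most $\frac12T^{-3}\rho W_s$ in absolute value. So on $A$,

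$$U>\tfrac12T^{-3}\rho\,W_s/W_j\ge\rho e^{2\Delta-3b}.$$

Let $F=\{U>\rho e^{2\Delta-3b}\}$. By the Markov property,

$$T^{-4}\le\mathrm E[W_s;F]\le\bar w^L\,\mathrm E[W_j\,\mathrm P(F\mid x_j)].$$

Since $\mathrm E[W_j]=1$, some state $x$ reachable at $j$ has $\mathrm P(F\mid x_j=x)\ge e^{-K\Delta}$.

*Step 5: attaching a more probable prefix.* Put $h=\log_+(1/\rho)$. By (10), $h/j\in[0,D]$, so $\Lambda'(\alpha)=h/j$ for some $\alpha\in[0,1]$. Let

$$G=\Big\{x_j=x,\ \max_{u\le j}|\log W_u-uh/j|\le b\Big\}.$$

By Lemma A.1(ii) and $\Lambda(\alpha)\le0$,

$$\mathrm P(G)\ge e^{-\alpha h+j\Lambda(\alpha)-K\sqrt T}\ge e^{-TJ(h/T)-K\sqrt T}.$$

On $G$, the bounds (7), $h/j\le D$, and $\rho e^h\ge1$ give $c_tW_t\le\rho e^{h+\Delta+b}$ for $t<j$. Hence on $G\cap F$,

$$g\ge\rho e^h\big(e^{2\Delta-4b}-Te^{\Delta+b}\big)>1.$$

The Markov property gives $\mathrm P(G\cap F)=\mathrm P(G)\,\mathrm P(F\mid x_j=x)$. Finally, (9) gives $h\le\log_+(1/\mu)+\log(2T^2)$. Since $J$ is increasing and 1-Lipschitz, the lemma follows. ∎

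**Proof of Theorem 3.2.** For the upper bounds, take $g=W_T-1$. Then use $\mathrm P(W_T\ge1)\le\mathrm E[W_T^\alpha]$ and Lemma A.1(i) at the minimizer of $\Lambda$.

For the lower bound, fix $g\ne0$. As $\lambda\to\infty$, we have $\mathrm E[(\lambda g-B)_+]/\lambda\to\mathrm E|g|/2$, while $\mathrm E[H(\lambda g)]/\lambda\le2\mathrm E|g|$. For $T>4$ and large $\lambda$, Lemma 3.1 therefore applies to $\lambda g$ with $\mu\ge1$. It gives $\mathrm P(g>0)\ge e^{-TJ(0)-K\Delta}$. ∎

**Proof of Theorem 3.1.** Calibration requires some $W_T^{(i)}\ge1$, so (i) follows from Theorem 3.2 and a union bound.

For (ii), consider the first $n_0=\lceil e^{CT+K\Delta}\rceil$ trajectories, with $K$ larger than the constant in Theorem 3.2. Every $g\ne0$ has $\mathrm P(g<0)>T^3/n_0$. There are finitely many state-action paths, so $\{g<0\}=\{\lambda g\le-1\}$ for large $\lambda$. By Lemma A.2, with overwhelming probability every $g\neq0$ is negative at some observation.

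The closed convex set $\{g\in\mathcal G_T:1+g^{(i)}\ge0\text{ for all }i\}$ then contains no ray and is compact. The upper semicontinuous objective in (2) attains its maximum on the intersection of this set with any subspace. ∎

### A.3 Proofs for Section 4

Write $y=y(R)$ and $u_i=n\kappa_i$. Since the $u_i$ average to one, $\hat\ell=n^{-1}\sum_i(u_i-1-\log u_i)$. The inequality $u-1-\log u\ge\max\{u/2-1,(\sqrt u-1)^2\}$ gives

$$\max_i\kappa_i\le2\hat\ell+\frac2n,\qquad \frac1n\sum_i(\sqrt{u_i}-1)^2\le\hat\ell.\tag{11}$$

Below, $\mathrm E[H(\hat g)]$ integrates over a fresh trajectory with $\hat g$ held fixed.

**Lemma A.3.** *Under (4), there is a deterministic $\varepsilon=e^{-Ty+o(T)}$, not depending on $\mathcal S$, with the following properties.*

*(i) With overwhelming probability, for every subspace $\mathcal S\subset\mathcal G_T$, the maximizer in (2) exists and satisfies $\hat\ell\le\varepsilon$ and $\mathrm E[H(\hat g)]\le\varepsilon$.*

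*(ii) Let $\mathcal S$ be nonrandom, and let $\xi$ be a bounded function of a trajectory that is orthogonal to $\mathcal S$. With overwhelming probability,*

$$\Big|\sum_i\kappa_i\xi^{(i)}-\mathrm E_n[\xi]\Big|\le K\varepsilon\|\xi\|_\infty.$$

*Proof.* (i) Existence was shown in the proof of Theorem 3.1. Let $g\in\mathcal G^\circ$ and $\mu=\mathrm E[(-g-B)_+]$. If $\mu>\mathrm E[H(g)]/T$, then Lemma 3.1 applied to $-g$ gives

$$J\big(\log_+(1/\mu)/T\big)\ge R_T:=(\log n-3\log T-K\Delta)/T .$$

Since $R_T\to R>C$, in either case

$$\mu\le\mathrm E[H(g)]/T+e^{-Ty(R_T)}.\tag{12}$$

In particular, $\mathrm E|g|=2\mathrm E[g_-]\le2B+4\mathrm E|g|/T+2$, so $\mathrm E|g|\le KB$. We also have $c\,c_t\le\mathrm E|d_t|\le2\mathrm E|g|$, by Lemma A.1(i) and Jensen's inequality. Thus $\|g\|_\infty\le e^{O(T)}$ on $\mathcal G^\circ$. The dimension is $O(T)$, so $\mathcal G^\circ$ contains an $n^{-2}$-net $\mathcal N$ in supremum norm with $|\mathcal N|\le e^{O(T^2)}$.

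We now use a square-root likelihood argument of the kind in [18]. For $z\ge-1$, we have $\sqrt{1+z}=1+z/2-(\sqrt{1+z}-1)^2/2$ and $(\sqrt{1+z}-1)^2\ge H(z)/12$. Hence, for all real $z$,

$$\sqrt{(1+z)_+}\le1+z/2-H(z)/24+|z|1\{z\le-1\}.$$

On $\mathcal G^\circ$, $\mathrm E[|g|;g\le-1]\le BT^3/n+\mu$. By (12), for $T\ge48$,

$$\mathrm E\sqrt{(1+g)_+}\le1-\mathrm E[H(g)]/48+\varepsilon_0,\qquad \varepsilon_0=e^{-Ty(R_T)}+BT^3/n.$$

Here $\varepsilon_0=e^{-Ty+o(T)}$, because $y\le R$.

Apply Markov's inequality to the product of $\sqrt{(1+g')_+}+1/n$ over the sample, and take a union bound over $g'\in\mathcal N$. With overwhelming probability, every $g'\in\mathcal N$ satisfies

$$\mathrm E_n\Big[\log\Big(\sqrt{(1+g')_+}+1/n\Big)\Big]\le-\mathrm E[H(g')]/48+\varepsilon_0+(1+T^3)/n.$$

By Lemma A.2, $\hat g\in\mathcal G^\circ$. Its nearest net point $g'$ satisfies $\sqrt{(1+\hat g)_+}\le\sqrt{(1+g')_+}+1/n$. Since $H$ is 2-Lipschitz,

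$$\hat\ell/2+\mathrm E[H(\hat g)]/48\le K\varepsilon_0 .$$

Both terms are nonnegative, which proves (i) with $\varepsilon$ a constant multiple of $\varepsilon_0$.

(ii) Assume $\|\xi\|_\infty=1$. The difference to be bounded is $-\mathrm E_n[\xi\hat g/(1+\hat g)]$. Let $\theta(z)$ be $z$ clipped to $[-1,1]$, and let $\psi(z)=\log(1+z)-z/(1+z)$. For $z>-1$,

$$|z/(1+z)-\theta(z)|\le K\psi(z),$$

because the ratio of the left side to $\psi(z)$ is continuous away from $0$ and has finite limits at $-1$, $0$, and $\infty$. Since $\mathrm E_n[\psi(\hat g)]=\hat\ell\le\varepsilon$, it remains to bound $\mathrm E_n[\xi\theta(\hat g)]$.

For $g\in\mathcal S$, orthogonality gives

$$|\mathrm E[\xi\theta(g)]|=|\mathrm E[\xi\{\theta(g)-g\}]|\le\mathrm E[H(g)].$$

Also $\theta^2\le H$. Bernstein's inequality, a union bound over $\mathcal N$, and the Lipschitz continuity of $\theta$ and $H$ show that, with overwhelming probability,

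$$|(\mathrm E_n-\mathrm E)[\xi\theta(g)]|\le\mathrm E[H(g)]+KT^3/n\quad\text{for all }g\in\mathcal G^\circ.$$

Take $g=\hat g$ and apply (i). ∎

**Lemma A.4.** *Let $\gamma<1$ and let the features be nonrandom. For $1\le\tau\le T$, let $\xi_\tau$ be the residual of $Y_\tau-\beta_\tau$ after projection on $\mathcal S$. The projection involves only steps $t<\tau$, and*

$$\|\xi_\tau\|_\infty\le K\sum_{t<\tau}(\gamma\bar w)^t.$$

*Proof.* The components of $\mathcal S$ at different steps are orthogonal. The component at step $t$ is also orthogonal to every function of the history before $a_t$. Hence the step-$t$ part $W_t\phi_t$ of the projection vanishes for $t\ge\tau$.

For $t<\tau$, it is the projection of $\gamma^tW_{t+1}Q_t(x_t,a_t)$ on that component, where $Q_t\in[0,1/(1-\gamma)]$ is the Q-function for horizon $\tau$. Thus $\mathrm E[W_t^2\phi_t^2]\le K\gamma^{2t}\mathrm E[W_t^2]$. By Lemma A.1(i) with $\alpha=2$, the left side is at least $c\,c_t^2\,\mathrm E[W_t^2]$. So $c_t\le K\gamma^t$, and the bound follows from $W_t\le\bar w^t$. ∎

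**Proof of Theorem 4.1.** Let $Z=\sum_iW_T^{(i)}$, and let $\alpha\in(0,1]$ attain the minimum defining $y(R)$. Subadditivity gives

$$\mathrm E[Z^\alpha]\le Kne^{T\Lambda(\alpha)}=e^{\alpha Ty+o(T)}.$$

By Markov's inequality, $Z\le e^{Ty+o(T)}$ with probability tending to one. Every calibrated vector satisfies $1\le Z\max_i\kappa_i$. For the EMP weights, (11) and Lemma A.3 now give

$$e^{-Ty-o(T)}\le 1/Z\le\max_i\kappa_i\le2(\hat\ell+1/n)\le e^{-Ty+o(T)}.\qquad∎$$

**Proof of Theorem 4.2.** Fix $\eta\in(0,y/2)$, and put $\Gamma=e^{(y-\eta)T}$ and $\delta=e^{-\eta T/3}$. Let $f$ range over the $2T$ functions

$$W_{t+1}1\{W_{t+1}\le\Gamma\},\qquad r_tW_{t+1}1\{W_{t+1}\le\Gamma\}.$$

Each has mean at most one and variance at most $\Gamma$. By Chebyshev's inequality, all satisfy $|\mathrm E_nf-\mathrm Ef|\le\delta$ with probability tending to one.

Next use $|u-1|\le(\sqrt u-1)^2+2|\sqrt u-1|$. Together with (11), Cauchy–Schwarz, and Lemma A.3, it gives

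$$\Big|\sum_i\kappa_if^{(i)}-\mathrm E_nf\Big|\le\Gamma\hat\ell+2\sqrt{\Gamma\hat\ell\,\mathrm E_nf}\le\delta .$$

By (3), the omitted mass $\sum_i\kappa_iW^{(i)}_{t+1}1\{W^{(i)}_{t+1}>\Gamma\}$ is then at most $2\delta+\mathrm P_e(W_{t+1}>\Gamma)$. Consequently,

$$\Big|\sum_i\kappa_iW_{t+1}^{(i)}r_t^{(i)}-\mathrm E[W_{t+1}r_t]\Big|\le4\delta+\mathrm P_e(W_{t+1}>\Gamma).$$

By Lemma A.1(iii), this is $o(1/T)$ uniformly over steps with $(t+1)D\le(y-2\eta)T$. If $R>D$, then $y=R$, and $\eta=(R-D)/2$ covers every step. If $\gamma<1$, each remaining step has error at most one by (3), and their discounted sum tends to zero. ∎

**Proof of Theorem 4.3.** (i) The rewards are conditionally independent. Whenever $\kappa$ is calibrated,

$$\operatorname{var}\Big(\sum_i\kappa_iY_T^{(i)}\,\Big|\,\mathcal D_{x,a}\Big)\ge\sigma^2\sum_i(\kappa_iW_1^{(i)})^2\ge c\sigma^2/Z^2 .$$

The event that $\kappa$ is calibrated and $Z\le e^{Ty+o(T)}$ is determined by $\mathcal D_{x,a}$ and has probability tending to one. Taking expectations proves (i). The estimator's value outside this event is irrelevant, so the bound applies to EMP with nonrandom features.

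(ii) Since $\mathrm E[W_t^2]\le\bar w^t$, we have $\|Y_T\|_2\le\sum_t\gamma^t\bar w^{(t+1)/2}\le K$. Control variates do not involve rewards, so $V_T\ge\sigma^2\mathrm E[W_1^2]\ge\sigma^2$.

When EMP exists, its first-order condition gives $\hat\beta_{\rm emp}-\beta_T=\sum_i\kappa_i\xi_T^{(i)}$. Lemma A.4 gives $\|\xi_T\|_\infty\le KT$. By Lemma A.3(ii), with overwhelming probability,

$$|\hat\beta_{\rm emp}-\beta_T-\mathrm E_n[\xi_T]|\le e^{-Ty+o(T)}.$$

The left side is always at most $KT$, so the same bound holds in $L^2$. Therefore

$$\Big|\sqrt{\mathrm{MSE}[\hat\beta_{\rm emp}]}-\sqrt{V_T/n}\Big|\le e^{-Ty+o(T)}.$$

If $R>R_*$, then $2y>R$ and the right side is $o(n^{-1/2})$. If $R\le R_*$, then $2y\le R$ and the resulting upper bound matches (i). ∎

**Proof of Theorem 4.4.** In both branches of the definition, $(p_{it})_i$ is a probability vector for each $t$, which gives 1-boundedness. In both branches the weights depend only on $\mathcal D_{x,a}$ and satisfy $\sum_i\max_tp_{it}^2\le1$. Stability follows from

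$$\operatorname{var}(\hat\beta_{\rm temp}\mid\mathcal D_{x,a})\le\sum_i\Big(\max_tp_{it}^2\Big)\operatorname{var}\Big(\sum_t\gamma^tr_t^{(i)}\,\Big|\,\mathcal D_{x,a}\Big).$$

Now assume (5). Apply Lemma A.3 with horizon $k$. If $T<k$, extend the trajectories by unobserved steps, which do not affect $\kappa$. We have $k^{-1}\log n\to R=2\log(1/\gamma)>\Lambda(2)\ge D$, so $\varepsilon=n^{-1+o(1)}$. With probability tending to one, $\kappa$ exists, and (11) gives

$$\max_i\kappa_i\le n^{-1+o(1)},\qquad \sum_i(\kappa_i-1/n)^2\le\frac{(1+\max_i\sqrt{u_i})^2\,\hat\ell}{n}\le n^{-2+o(1)}.\tag{13}$$

By Lemma A.1(i) and $\Lambda(2)<R$,

$$\sum_i\max_tp_{it}^2\le n^{-2+o(1)}\sum_i\sum_{t\le k}(W_t^{(i)})^2=O_p\big(n^{-1+o(1)}e^{k\Lambda(2)}\big)=o_p(1).$$

The fallback is thus used with vanishing probability.

Let $\tau=\min(T,k)$. The steps from $\tau$ onward contribute at most $\gamma^k/(1-\gamma)=o(n^{-1/2})$ to both the estimator and its target. Hence

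$$\hat\beta_{\rm temp}-\beta_T=\sum_i\kappa_i\xi_\tau^{(i)}+o_p(n^{-1/2}).$$

Put $\lambda=\gamma e^{\Lambda(2)/2}<1$. Projection contracts $L^2$, so $\|\xi_{s'}-\xi_s\|_2\le K\lambda^s$ for $s\le s'$. Let $j=\min\{\tau,\lfloor\log n/(4\log\bar w)\rfloor\}$. Lemmas A.3(ii) and A.4 give

$$\sum_i(\kappa_i-1/n)\xi_j^{(i)}=O_p(n^{-3/4+o(1)}).$$

If $j<\tau$, then $\lambda^j\le Kn^{-c}$. In that case, (13) and Cauchy–Schwarz give

$$\sum_i(\kappa_i-1/n)(\xi_\tau-\xi_j)^{(i)}=O_p(n^{-1/2+o(1)}\lambda^j)=o_p(n^{-1/2}).$$

If $j=\tau$, this sum is zero. Finally, $\mathrm E_n[\xi_T-\xi_\tau]=O_p(\lambda^kn^{-1/2})$. Combining these estimates proves the expansion. ∎
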